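# EQUIVARIANT DESIGN ADAPTIVE ESTIMATION OF CONDITIONAL QUANTILES: THE OPTIMAL RATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional quantiles commute with increasing transformations of the response. Local constant quantile estimators share this property, but local linear estimators lose it. We determine the cost of restoring it. Suppose that the quantile is an $s$-smooth function of $d$ covariates ($s>1$), that the conditional distribution function is $\beta$-smooth in the response ($\beta\ge1$), and that the design and conditional densities are locally bounded above and below. Among estimators that commute with increasing affine maps and with a single nonaffine smooth increasing diffeomorphism, the optimal rate in probability at an interior point is $n^{-s_*/(2s_*+d)}$, where $s_*=\min\{s,\beta d,2\beta\}$. This rate is attained by an estimator that commutes with every increasing map. For $s=2$ and $\beta=1$, equivariance thus slows the rate from $n^{-2/5}$ to $n^{-1/3}$ with one covariate, and leaves it unchanged with two or more.

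*Key words and phrases.* Conditional quantile; Design adaptation; Equivariance; Minimax rate; Ranks.

## 1 Introduction

A reason for working with conditional quantiles is that they do not depend on the scale chosen for the response. If $m(x)$ is the $p$th quantile of $Y$ given $X=x$ and $T$ is an increasing homeomorphism, then $T(m(x))$ is the $p$th quantile of $T(Y)$. The local sample quantiles of Truong (1989) and Bhattacharya and Gangopadhyay (1990), taken as order statistics, obey the same rule.

Fan, Hu and Truong (1991) advocate local linear fits instead. These are design adaptive. They converge at the rate $n^{-2/5}$ when the target has two derivatives, with no derivatives required of the design density or of the conditional density. However, a line fitted to $Y$ does not transform into the line fitted to $T(Y)$ unless $T$ is affine. Two analysts who record the same response on different scales therefore obtain different predictive intervals.

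In this paper we ask whether the local linear method can be improved so as to keep its rate and recover some of the lost equivariance. With one covariate, and under the design and density conditions of Fan, Hu and Truong, it cannot. No estimator with that rate commutes with the affine maps and with even one further smooth diffeomorphism. With two or more covariates the answer is reversed, and full equivariance is compatible with the local linear rate. Both conclusions come from an exact description of the optimal equivariant rate in every dimension.

## 2 Equivariant Smoothers

Fix $0<p<1$ and put $\ell(z)=pz^++(1-p)z^-$. We observe a random sample $(X_i,Y_i)$, $1\le i\le n$, with $X_i\in\mathbb R^d$, and estimate $m(0)$. Write $|x|$ for the maximum norm and $Q(x)=x+[-h,h]^d$. The local polynomial estimator is $\hat u(0)$, where $\hat u$ minimizes

$$\sum_{X_i\in Q(0)}\ell\big(Y_i-u(X_i)\big) \tag{2.1}$$

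over polynomials of a given degree. If there are several minimizers, take the midpoint of their values at $0$, or $Y_1$ if these values are unbounded.

Let $\mathcal T$ be a group of increasing homeomorphisms of $\mathbb R$. An estimator $\hat m$ is *$\mathcal T$-equivariant* if

$$\hat m\big((X_i,T(Y_i))_{i\le n}\big)=T\big(\hat m((X_i,Y_i)_{i\le n})\big),\qquad T\in\mathcal T.$$

Estimator (2.1) is equivariant under the group $\mathcal A$ of increasing affine maps. A *rank smoother* returns one of the $Y_i$, selected using only the covariates and the ordering of the responses. It is equivariant under every $\mathcal T$.

Call an increasing homeomorphism $\phi$ *curved* if, on some open interval, $\phi$ is $C^\infty$, $\phi'>0$, and $1/\phi'$ is not a polynomial. Examples are $y^3$ and $\sinh y$. Every nonaffine increasing $C^\infty$ diffeomorphism of $\mathbb R$ is curved, because $\phi$ would be bounded if $1/\phi'$ were a nonconstant positive polynomial on $\mathbb R$.

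Our rank smoother has to undo the unknown distortion that ranking introduces. It proceeds as follows:

- find a number of windows along the level set $\{m=m(0)\}$;
- fit a separate polynomial in each window, with one common transformation of the ranks;
- use that transformation to locate the level of the origin;
- pool the observations in thin strips at this level across the windows.

The full definition is in Section 7.1.

## 3 Asymptotic Properties

For $\alpha>0$, let $k$ be the largest integer less than $\alpha$. Let $\|u\|_{(\alpha)}$ be the maximum of the supremum norms of the derivatives of $u$ of orders $0,\dots,k$ and the $(\alpha-k)$-Hölder constants of those of order $k$. Let $G(y|x)$ be the conditional distribution function and $g(y|x)$ its density. Fix $s>1$, $\beta\ge1$ and $L\ge1$, and let $0\le\mu\le1$.

**Conditions**

1. The design density satisfies $1/L\le f\le L$ on $[-1,1]^d$.
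2. $\|m\|_{(s)}\le L$ on $[-1,1]^d$.
3. For each $x\in[-1,1]^d$, $G(m(x)|x)=p$. On $[m(x)-1,m(x)+1]$ we have $\|G(\cdot|x)\|_{(\beta)}\le L$ and $g(\cdot|x)\ge1/L$.
4. $|\nabla m(0)|\ge\mu$.

Denote this class of laws by $\mathcal P(\mu)$. Neither $f$ nor $g$ need be smooth in $x$. For $\beta=1$, Condition 3 only bounds $g$ above and below. Condition 4 is vacuous for $\mu=0$.

Let $\mathcal R_n(\mathcal T,\mu)$ be the infimum of the numbers $r$ for which some $\mathcal T$-equivariant estimator satisfies

$$\sup_{P\in\mathcal P(\mu)}P\big(|\hat m-m(0)|>r\big)\le 1/4 .$$

Put

$$\gamma_n=\begin{cases}n^{-\beta/(2\beta+1)},& d\le2,\\ \min\big\{n^{-2\beta/(4\beta+d)},\ (n\mu^{d-2})^{-\beta/(2\beta+1)}\big\},& d\ge3,\end{cases}\qquad r_n=\max\big\{n^{-s/(2s+d)},\gamma_n\big\}.$$

**Theorem 1** *Let $L\ge L_0(p,s,\beta,d)$. The following hold as $n\to\infty$, uniformly in $0\le\mu\le1$.*

*(i) If $\mathcal T\subset\mathcal A$, then $\mathcal R_n(\mathcal T,\mu)\asymp n^{-s/(2s+d)}$, and this rate is attained by (2.1).*

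*(ii) If $\mathcal T$ contains $\mathcal A$ and one curved map, then $\mathcal R_n(\mathcal T,\mu)\asymp r_n$, and this rate is attained by a rank smoother.*

Part (i) is essentially the result of Stone (1980) and Chaudhuri (1991), and is included for comparison. Part (ii) says that one nonlinear transformation costs as much as all of them. The level $1/4$ can be replaced by any smaller positive number, since the median of an odd number of estimates from disjoint subsamples is again equivariant.

In the two extreme cases, $r_n=n^{-s_*/(2s_*+d)}$ with

$$s_*=\min\{s,\beta d,2\beta\}\quad(\mu=0),\qquad s_*=\min\{s,\beta d\}\quad(\mu=1). \tag{3.1}$$

The ceiling $2\beta$ is therefore caused by critical points of $m$, near which a level set can be a very small sphere.

## 4 Applications

### 4.1 Percentile Regression with One Covariate

For $d=1$ and $s=2$, (3.1) shows that equivariance is compatible with the rate $n^{-2/5}$ exactly when $\beta\ge2$. The failure at $\beta=1$ occurs even for a single law that does not change with $n$.

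**Theorem 2** *Let $d=1$, let $\mathcal T$ contain $\mathcal A$ and one curved map, and let $\hat m_n$ be $\mathcal T$-equivariant. For every positive sequence $a_n=o(n^{-1/3})$ there is a law with $X$ standard normal, $m(x)=x$, and $g$ positive and jointly continuous, such that*

$$P\big(|\hat m_n-m(0)|>a_n\big)>1/4\quad\text{for infinitely many }n.$$

This law meets Conditions 2–4 of Fan, Hu and Truong for the loss $\ell$, and the local linear estimator has error $O_P(n^{-2/5})$ under it. Thus $\mathcal A$ is maximal among groups of increasing $C^\infty$ diffeomorphisms for which their rate can be retained under those conditions.

### 4.2 Several Covariates

For $d\ge2$ and $s=2$, the rank smoother attains the unrestricted rate $n^{-2/(d+4)}$ even when $\beta=1$. The usual equivariant estimators cannot do this.

Say that $\hat m$ works *one threshold at a time* if, for every $y$, the event $\{\hat m\le y\}$ is determined by the covariates and the indicators $1(Y_i\le y)$. This covers every weighted sample quantile whose weights are nonnegative and depend only on the covariates. The design adaptive weights of Hall, Wolff and Yao (1999) are an example.

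**Theorem 3** *Let $L\ge L_0(p,s,\beta,d)$. There is $c>0$ such that, for all large $n$, every estimator that works one threshold at a time satisfies*

$$\sup_{P\in\mathcal P(1)}P\big(|\hat m-m(0)|>c\,n^{-s/(3s+d-1)}\big)\ge1/3.$$

For $s=2$ this bound is $n^{-2/(d+5)}$, whatever the value of $\beta$.

### 4.3 Predictive Limits on an Unknown Scale

The rate $r_n$ also arises with no restriction on the estimator. Suppose that the quantile is smooth on some scale, but we do not know which. Let $\mathcal P^*(\mu)$ consist of the laws of $(X,T(Y))$, where $(X,Y)$ has a law in $\mathcal P(\mu)$ and $T$ is any increasing homeomorphism. An upper predictive limit $\hat m$ at $x=0$ has coverage error $|G(\hat m|0)-p|$.

**Theorem 4** *Let $L\ge L_0(p,s,\beta,d)$. The infimum of the numbers $r$ for which some estimator satisfies*

$$\sup_{P\in\mathcal P^*(\mu)}P\big(|G(\hat m|0)-p|>r\big)\le1/4$$

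*is of exact order $r_n$, uniformly in $0\le\mu\le1$.*

## 5 Discussions

Yu and Jones (1998) and Hall, Wolff and Yao (1999) obtain design adaptive estimates of $G$, which can be inverted to give quantiles. Their bias expansions use two derivatives of $G(y|x)$ in $x$. Theorem 2 shows that an equivariant method needs some assumption beyond smoothness of the quantile. To our knowledge, the optimal rate under equivariance in the response has not previously been published.

Ranking turns $m$ into a composition $F\circ m$, where $F$ is unknown and $\beta$-smooth. The closest earlier work is that of Juditsky, Lepski and Tsybakov (2009) on composite functions in Gaussian white noise under supremum loss. Their outer function need not be invertible, and their upper bounds cover smoothness at most two. For $s=2$ and $\beta=1$ their optimal rate is $(\log n/n)^{2/(d+5)}$. Invertibility of $F$ is what permits the faster pointwise rate $n^{-2/(d+4)}$ here when $d\ge2$.

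Horowitz and Mammen (2007), Baraud and Birgé (2014) and Shen et al. (2021) bound integrated errors for composite models. Such bounds do not give the error at a specified point, and they do not display the ceiling $2\beta$.

Several tools are borrowed. The differentiation in scale in Lemma 1 is that of Leshno et al. (1993), and approximation by flows of affine invariant families appears in Li, Lin and Shen (2023). Lemma 3(b) follows the method of nets of Le Cam (1973) and Birgé (1983). The example in Theorem 3 is of the kind used for smooth decision boundaries by Mammen and Tsybakov (1999).

Our rank smoother is constructed to show that the lower bound is sharp. It uses the values of $s,\beta,L$ and $\mu$. We do not give an efficient algorithm or a limiting distribution for it.

## 6 Bandwidth Selection

The rank smoother has a bandwidth $h$ for the covariates and a bandwidth $b$ for the response. Set

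$$\delta=r_n,\qquad nh^d\delta^2=1,\qquad b=\delta^{1/\beta},\qquad \sigma=\min(s,2),\qquad a=\max(b,h^\sigma).$$

The number $\gamma_n$ solves

$$n\gamma_n^2\,v(\gamma_n^{1/\beta})=1,\qquad\text{where } v(t)=t\max(\mu,\sqrt t)^{(d-2)_+}. \tag{6.1}$$

The definition of $r_n$ therefore gives

$$h^s\le\delta\le b,\qquad h^d\le v(b). \tag{6.2}$$

All of $\delta,h,b$ tend to zero uniformly in $\mu$.

The variation of $m$ over a window is measured by

$$R=h|\nabla m(0)|,\qquad N=R/a,\qquad M=R/b.$$

When $N$ is large, a strip $\{|m-m(0)|\le b\}$ fills a fraction of order $1/M$ of a window, so about $M$ windows are needed. About $N^{d-1}$ windows will be available along the level set. These suffice because, for $d\ge2$,

$$a/b\le\max(1,N^{d-2}). \tag{6.3}$$

To see this, suppose $a>b$. Then (6.2) forces $\sigma=2$ and $1<h^2/b\le\{\max(\mu,\sqrt b)/h\}^{d-2}$. Since $\sqrt b<h$, the maximum equals $\mu$, and $\mu/h\le R/h^2=N$.

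## 7 Proofs

The proof of Theorem 1 rests on Lemmas 1–5. Positive constants $c,C$ depend only on $p,s,\beta,d,L$ unless stated otherwise, and $n$ is large.

**Lemma 1** *Let $\mathcal T$ contain $\mathcal A$ and a curved map, and let $\hat m$ be $\mathcal T$-equivariant. Let $T$ be the time-one flow of a compactly supported $C^\infty$ vector field $w$ on $\mathbb R$. Suppose that $P$ has a conditional density continuous in $y$, and let $P^T$ be the law of $(X,T(Y))$. Then the distribution of $\hat m$ under $P^T$ equals that of $T(\hat m)$ under $P$.*

**Proof** Take $j$ so large that $w$ is supported in $(-j,j)$, and put $H=[-j-1,j+1]$. Consider curves $T_t\in\mathcal T$, with $T_0$ the identity, for which $T_t(y)$ is smooth in $(t,y)$ near $\{0\}\times H$. Let $\mathcal V$ be the set of their velocities $\partial_tT_t|_{t=0}$ on $H$. Composing curves and rescaling $t$ shows that $\mathcal V$ is a linear space.

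Let $\phi$ be the curved map, and put $u_0=1/\phi'$ on its interval of smoothness. Conjugate the curve $\phi^{-1}(\phi(\cdot)+t)$ by $y\mapsto y_0+\lambda y$. This shows that $u_0(y_0+\lambda\,\cdot)\in\mathcal V$ for $y_0$ in that interval and all small $\lambda>0$. Differentiate $i$ times in $\lambda$ and let $\lambda\downarrow0$. The closure of $\mathcal V$ in $C^1(H)$ then contains $u_0^{(i)}(y_0)y^i$. Since $u_0$ is not a polynomial, the closure contains every monomial, and hence is all of $C^1(H)$.

Choose $u\in\mathcal V$ close to $w$ in $C^1(H)$. Apply Gronwall's inequality to the system $\dot y=u(y)$, $\dot z=u'(y)z$. The trajectories from $[-j,j]$ stay in the interior of $H$ up to time one, and the time-one flow of $u$ is $C^1$-close to $T$ on $[-j,j]$.

A curve with velocity $u$ satisfies $T_t=\mathrm{id}+tu+O(t^2)$ in $C^1(H)$. Iterating $T_{1/l}$ is therefore a consistent Euler scheme for this system. Its $l$th iterate belongs to $\mathcal T$ and converges to the flow of $u$ in $C^1[-j,j]$. We obtain $T^{(j)}\in\mathcal T$ within $1/j$ of $T$ in $C^1[-j,j]$.

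By change of variables and Scheffé's lemma, $P^{T^{(j)}}\to P^T$ in total variation, and the same holds for the $n$-fold products. The distribution of $\hat m$ under $P^{T^{(j)}}$ is that of $T^{(j)}(\hat m)$ under $P$. Since $T^{(j)}(\hat m)\to T(\hat m)$ pointwise, the result follows. □

Fix a $C^\infty$ function $0\le\chi\le1$, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Let $\Psi_\tau$ be its flow, and put $T_{t,\tau}(y)=t\Psi_\tau(y/t)$ for $0<t\le1$. This is the time-one flow of $\tau t\chi(\cdot/t)$. For $0<\tau\le\tau_0$, with $\tau_0$ a small constant, $T=T_{t,\tau}$ satisfies

$$T(0)=\tau t,\quad |T-\mathrm{id}|\le\tau t\,1_{[-t,t]},\quad |T'-1|\le\tfrac12,\quad |(T-\mathrm{id})^{(i)}|\le C_i\tau t^{1-i}. \tag{7.1}$$

Let $\zeta$ be normal with variance one and $p$th quantile zero, independent of $X$. Let $\Phi_p$ be its distribution function. For an increasing $C^1$ diffeomorphism $S$, let $P_{m,S}$ be the law under which

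$$Y=S^{-1}\big(S(m(X))+\zeta\big).$$

Then $G(y|x)=\Phi_p(S(y)-S(m(x)))$, so the conditional quantile is $m$ for every $S$.

**Lemma 2** *Let $\hat m$ be as in Lemma 1, $m(0)=0$ and $T=T_{t,\tau}$. Then*

$$P_{m,S}(|\hat m|>\tau t/3)+P_{m,S\circ T}(|\hat m|>\tau t/3)\ \ge\ 1-\|S'\|_\infty\,\tau t\,\{nP(|m(X)|\le t)\}^{1/2}.$$

**Proof** Put $P'=(P_{m,S\circ T})^T$. Under $P'$ we have $S(Y)=S(T(m(X)))+\zeta$. By (7.1), the Kullback–Leibler divergence between the sample laws under $P'$ and $P_{m,S}$ is at most

$$\tfrac n2\|S'\|_\infty^2\tau^2t^2P(|m(X)|\le t).$$

Also, $|\hat m|\le\tau t/3$ implies $T(\hat m)\ge\tau t/2$. By Lemma 1,

$$P_{m,S\circ T}(|\hat m|\le\tau t/3)\le P'(|\hat m|>\tau t/3).$$

Pinsker's inequality completes the proof. □

For the upper bound we use the notation of Section 6. Put $U=[-1/(4dL),1/(4dL)]^d$. For a set $D$ of volume $|D|$, write $\|u\|_D^2=|D|^{-1}\int_Du^2$. Consider a response $Z$ and a bounded function $q$ such that, for $x\in U$ and $t$ in any fixed bounded interval,

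$$c|t|-C\delta\le\operatorname{sgn}(t)\{P(Z\le q(x)+t\mid X=x)-p\}\le C|t|+C\delta. \tag{7.2}$$

This property passes to $(S(Z),S\circ q)$ whenever $S:\mathbb R\to\mathbb R$ has all its slopes in $[1/(2L),2L]$.

**Lemma 3** *Assume Condition 1 and (7.2), and take $\lfloor n/6\rfloor$ independent copies of $(X,Z)$.*

*(a) Let $Q(x)\subset U$, and let $\tilde q(x)$ be the sample $p$th quantile of the $Z_i$ with $X_i\in Q(x)$. For $C\le t\le c/\delta$,*

$$P\Big(|\tilde q(x)-q(x)|>\sup_{Q(x)}|q-q(x)|+t\delta\Big)\le2e^{-ct^2}.$$

*(b) Let $\mathcal F$ be a class of functions on $D\subset U$, bounded by $C$, with $\inf_{\mathcal F}\|u-q\|_D\le C\delta$. Suppose that, for $t\ge1$, every $\delta$-separated subset of a ball of radius $t\delta$ in $\mathcal F$ has at most $(Ct)^K$ elements, where $1\le K\le Cn|D|\delta^2$. Let $\hat u$ minimize $\sum_{X_i\in D}\ell(Z_i-u(X_i))$ over a maximal $\delta$-separated subset of $\mathcal F$. Then $\|\hat u-q\|_D\le C'\delta$ with probability at least $0.98$.*

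**Proof** For (a), take $z=q(x)\pm(\sup_{Q(x)}|q-q(x)|+t\delta)$. The sum $\sum1(X_i\in Q(x))\{1(Z_i\le z)-p\}$ has a mean of the corresponding sign and of size at least $cnh^dt\delta$. Its variance is at most $Cnh^d$. Apply Bernstein's inequality and $nh^d\delta^2=1$.

For (b), integration of (7.2) gives

$$ct^2-C\delta^2\le E\{\ell(Z-q(x)-t)-\ell(Z-q(x))\mid X=x\}\le Ct^2+C\delta^2. \tag{7.3}$$

Choose $u_0$ in the separated set with $\|u_0-q\|_D\le C\delta$. Suppose $\|u-u_0\|_D=t\delta$, with $t$ above a large constant. The bounded variable $1_D(X)\{\ell(Z-u(X))-\ell(Z-u_0(X))\}$ has mean at least $c|D|t^2\delta^2$ and second moment at most $L|D|t^2\delta^2$. By Bernstein's inequality, its sample sum is nonpositive with probability at most $e^{-cKt^2}$. Summing over dyadic shells,

$$P(\|\hat u-u_0\|_D\ge t_0\delta)\le\sum_{i\ge0}(C2^{i+1}t_0)^Ke^{-cK4^it_0^2}.$$

This is less than $0.02$ for a large constant $t_0$. □

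We call $\hat u$ the *fit in $\mathcal F$*. The packing condition holds with $K\le C$ for subsets of a linear space of bounded dimension. In such fits we always restrict to functions bounded by a sufficiently large constant. We also use repeatedly that the supremum norm and the normalized $L^2$ norm on a cube are equivalent for polynomials of bounded degree.

### 7.1 Proof of Theorem 1

**Lower bounds.** Let $X$ be uniform on $[-1,1]^d$, and let $\epsilon>0$ be a small constant. Put $h_0=n^{-1/(2s+d)}$. Consider $Y=m(X)+\zeta$ with

$$m(x)=x_1\qquad\text{or}\qquad m(x)=x_1+\epsilon h_0^s\prod_i\chi(x_i/h_0). \tag{7.4}$$

Both laws belong to $\mathcal P(1)$ if $L_0$ is large, and the divergence between the sample laws is at most $C\epsilon^2$. This gives the lower bound $cn^{-s/(2s+d)}$ for all estimators.

For (ii), take $m(x)=x_1$ if $d\le2$, and $m(x)=\mu x_1+\sum x_i^2$ if $d\ge3$. In the second case, $\{|m|\le t\}$ is a spherical shell whose squared radii lie within $t$ of $\mu^2/4$. In both cases,

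$$P(|m(X)|\le t)\le Cv(t).$$

Set $t=\gamma_n^{1/\beta}$, $\tau=\epsilon t^{\beta-1}$ and $T=T_{t,\tau}$. By (7.1), $\|T-\mathrm{id}\|_{(\beta)}\le C\epsilon$. Hence $P_{m,\mathrm{id}}$ and $P_{m,T}$ belong to $\mathcal P(\mu)$. By Lemma 2 and (6.1), one of them gives probability at least $(1-C\epsilon)/2\ge1/3$ to $\{|\hat m-m(0)|>\epsilon\gamma_n/3\}$.

**Upper bound in (i).** In this paragraph only, take $h=h_0$ and $\delta=h^s$. Use degree $\lceil s\rceil-1$ in (2.1), and let $u_0$ be the Taylor polynomial of $m$ at $0$. Condition 3 gives (7.3) for $(Y,m)$.

On the sphere $\|u-u_0\|_{Q(0)}=t\delta$, with $t$ fixed and large, the expected criterion exceeds its value at $u_0$ by at least $ct^2$. By symmetrization, contraction and the Cauchy–Schwarz inequality, the expected supremum of the centered difference is at most $Ct\delta(nh^d)^{1/2}=Ct$. Convexity then places all minimizers inside the sphere with probability at least $1-C/t$. The error is therefore $O_P(\delta)$, uniformly over the class.

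**Upper bound in (ii).** Split the sample into six parts of size $\lfloor n/6\rfloor$, one for each step below. Given success of the earlier steps, each step succeeds with probability at least $0.98$. The total failure probability is thus less than $1/4$. If an instruction cannot be carried out, the estimator returns $Y_1$.

Arbitrary choices are made by rules fixed in advance. For given $n$, each step has finitely many possible outputs, so the estimator is measurable. The threshold $N_0$ in Step 2 is chosen last, and the constants in Steps 3–6 do not depend on it. Since the construction is equivariant, we may assume in the analysis that $m(0)=0$.

*Step 1: ranks.* Put $F(y)=P(Y\le y\mid X\in U)$. Since $|m|\le1/4$ on $U$, Condition 3 gives $\|F\|_{(\beta)}\le L$ and $1/L\le F'\le L$ on $[-3/4,3/4]$.

Let $F_n$ be the empirical distribution function of the responses in the first part with $X_i\in U$. As $n\delta^2\to\infty$, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\|F_n-F\|_\infty\le\delta$ with probability tending to one. For the remaining observations put

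$$Z_i=F_n(Y_i),\qquad q=F\circ m.$$

The pair $(F(Y),q)$ satisfies (7.2) without the terms $C\delta$. Since $|Z-F(Y)|\le\delta$, the pair $(Z,q)$ satisfies (7.2).

We shall construct $\hat\theta$ from the $(X_i,Z_i)$ so that

$$|\hat\theta-F(0)|\le C\delta. \tag{7.5}$$

Then $\hat m=\inf\{y:F_n(y)\ge\hat\theta\}$ is a rank smoother with $|\hat m|\le C\delta$, as required.

Below, $\bar F$ denotes the Taylor polynomial of $F$ at $0$, of degree $\lceil\beta\rceil-1$. Likewise $\bar m$ denotes that of $m$, of degree $\lceil s\rceil-1$, at the center of the cube under discussion. On cubes of side $Ch$ we have $|m-\bar m|\le C\delta$.

*Step 2: the slope.* Put $\lambda=2L(dL+1)$ and $\hat R=\max_i|\tilde q(\lambda he_i)-\tilde q(0)|$, where the $e_i$ are the coordinate vectors. For $|x|\le(\lambda+1)h$ we have $|m(x)-\nabla m(0)\cdot x|\le Ca$. By Lemma 3(a), with probability at least $0.98$ all $d+1$ sample quantiles have error at most $dLR+Ca$. Also $\max_i|q(\lambda he_i)-q(0)|\ge\lambda R/L-Ca$. Hence

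$$2R-C_1a\le\hat R\le C_1(R+a). \tag{7.6}$$

Suppose first that $d=1$ or $\hat R\le N_0a$. If $d=1$, then $h\le b$ by (6.2). If $d\ge2$, then $N$ is bounded by (7.6), and $a\le Cb$ by (6.3). In either case $|m|\le Cb$ on $Q(0)$. Thus $q$ is within $C\delta$ of the polynomial $\bar F\circ\bar m$ there. Using a fresh part of the sample, fit a polynomial of degree $\lceil s\rceil\lceil\beta\rceil$ on $Q(0)$, and let $\hat\theta$ be its value at $0$. Lemma 3(b) gives (7.5), and the construction ends.

From now on, $d\ge2$ and $\hat R>N_0a$. Taking $N_0\ge2C_1$, we obtain from (7.6) and (6.3) that

$$R\le\hat R\le2C_1R,\qquad N_0/(2C_1)\le N\le M\le N^{d-1}. \tag{7.7}$$

*Step 3: windows along the level set.* Put $\rho=\kappa h\hat R/a$, where $\kappa$ is a small constant. Since $Nh\le L$, the cube $[-2\rho,2\rho]^d$ lies in $U$. On this cube,

$$|\nabla m-\nabla m(0)|\le C(\kappa Nh)^{\sigma-1}\le C\kappa^{\sigma-1}Nh^{\sigma-1}\le R/(2h).$$

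For the analysis, relabel and reflect the coordinates so that $\partial_1m(0)=R/h$. Throughout the cube we then have

$$R/2\le h\,\partial_1m\le2R,\qquad h|\nabla m|\le2R. \tag{7.8}$$

Compute new values $\tilde q(x)$ at the points of $h\mathbb Z^d\cap[-\rho,\rho]^d$. By Lemma 3(a) with $t=N$, all have error at most $(2dL+1)R$, except with probability $CN^de^{-cN^2}$. This is less than $0.02$ for large $N_0$.

Retain the grid points with

$$|\tilde q(x)-\tilde q(0)|\le(4dL+2L+2)\hat R.$$

Every grid point with $|m(x)|\le2R$ is retained. Every retained point satisfies $|m(x)|\le C_0R$ for a constant $C_0$.

Put $\Lambda'=2(C_0+2d+1)$, and fix an integer $\Lambda\ge4(C_0+2d\Lambda')$. For large $N_0$ we have $\rho\ge\Lambda h$. Take any $x'\in(3\Lambda h\mathbb Z)^{d-1}$ with $|x'|\le\rho/(8d)$. By (7.8), $m(\cdot,x')$ has a zero in $[-\rho/2,\rho/2]$, and the nearest grid point on this line is retained. There are at least $cN^{d-1}\ge cM$ such lines.

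For a small constant $\kappa'$, we can therefore choose $J=\lceil\kappa'\hat R/b\rceil\asymp M$ retained points $x_1,\dots,x_J$ at mutual distances at least $3\Lambda h$. Any such choice will do. Set

$$D_j=x_j+[-\Lambda h,\Lambda h]^d,\qquad D_j'=x_j+[-\Lambda'h,\Lambda'h]^d,\qquad D=\bigcup_jD_j.$$

By (7.8), $m$ maps $D$ into $I_1=[-3d\Lambda R,3d\Lambda R]$. It maps $Q(0)$ and each $D_j'$ into $I_0=[-\Lambda R/4,\Lambda R/4]$.

*Step 4: a common transformation.* Let $I$ be the interval with center $z_0=\tilde q(0)$ and length $b\lceil C_2\hat R/b\rceil$. Choose $C_2$ so that $I\supset F(I_1)$. Note that $|I|\asymp R\le Lh$. Divide $I$ into intervals of length $b$, and put $k=\lceil\beta\rceil$.

Let $\mathcal S$ consist of the continuous functions $S:\mathbb R\to\mathbb R$ with the following properties:

- $S(z_0)=0$, all slopes lie in $[1/(2L),2L]$, and the slope outside $I$ is one;
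- $S$ is a polynomial of degree at most $k$ on each subinterval;
- $\sup_I|S-\pi|\le C_3|I|^\beta$ for some polynomial $\pi$ of degree at most $k$ with coefficients bounded by $C_3$.

Let $\mathcal F$ consist of the functions $u:D\to[-1,2]$ such that, for some $S\in\mathcal S$, the function $S\circ u$ is a polynomial of degree at most $\lceil s\rceil$ on each $D_j$.

**Lemma 4** *For large $C_3$, the class $\mathcal F$ satisfies the hypotheses of Lemma 3(b), with $K\asymp M$.*

**Proof** We have $\|F^{-1}\|_{(\beta)}\le C$ on $I$. Interpolate $F^{-1}$ on each subinterval at $k+1$ equally spaced points, including the endpoints. The error is at most $Cb^\beta=C\delta$. If $\beta=1$, the slopes remain in $[1/L,L]$. If $\beta>1$, they change by at most $Cb^{\beta-1}=o(1)$.

Subtract the value $c_0$ of the interpolant at $z_0$, and extend with slope one. This gives $S_0\in\mathcal S$, with $\pi$ the Taylor polynomial of $F^{-1}-c_0$. The function equal to $S_0^{-1}(\bar m-c_0)$ on each $D_j$ lies in $\mathcal F$ and is within $C\delta$ of $q$.

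Now fix $u_0\in\mathcal F$. For each $u\in\mathcal F$ with $\|u-u_0\|_D\le t\delta$, choose an associated $S$ and put $\Delta=S\circ u-S\circ u_0$. Then $\|\Delta\|_D\le2Lt\delta$. All these functions $\Delta$ lie in one linear space of dimension at most $CM$. Indeed, $S\circ u$ is piecewise polynomial on $J$ cubes, and $S\circ u_0$ depends linearly on $S$.

For a second such triple $(\tilde u,\tilde S,\tilde\Delta)$,

$$S\circ u-S\circ\tilde u=\Delta-\tilde\Delta+(S-\tilde S)\circ u_0-(S-\tilde S)\circ\tilde u.$$

Consequently,

$$\|u-\tilde u\|_D\le2L\big\{\|\Delta-\tilde\Delta\|_D+t\delta\,\|S'-\tilde S'\|_\infty\big\}.$$

By volume comparison, the possible $\Delta$ split into $(Ct)^{CM}$ sets of diameter less than $\delta/(4L)$. The possible $S'$ split into $(Ct)^{CM}$ sets of supremum norm diameter less than $1/(4Lt)$. Each pair of sets accounts for at most one member of a $\delta$-separated family. Finally, $n|D|\delta^2\asymp J\asymp M$. □

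Let $\hat u$ be the fit in $\mathcal F$, and let $\hat S$ be an associated transformation. Put $\hat H=\hat S\circ\hat u$ and $A=\hat S\circ F$. Lemmas 3 and 4 give

$$\|\hat H-A\circ m\|_D\le C\delta. \tag{7.9}$$

This is an average over windows, and it does not directly control the window at the origin. The next lemma turns it into a property of $A$, which is common to all windows.

**Lemma 5** *If (7.9) holds and $N_0$ is large, there is a polynomial $B$, of degree bounded in terms of $s,\beta,d$, such that*

$$\|A-B\|_{I_0}\le C\delta,\qquad\text{and}\qquad \|B\|_{(\beta)}\le C,\quad B'\ge c\quad\text{on }I_0.$$

**Proof** Let $\pi$ be the polynomial attached to $\hat S$, and put $B_0=\pi\circ\bar F$. Its degree and coefficients are bounded, and $|A-B_0|\le CR^\beta$ on $I_1$.

By (7.9) and Fubini's theorem, there are $j$ and $x'\in[-1,1]^{d-1}$ such that the segment $x(t)=x_j+h(t,x')$ satisfies

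$$\int_{-\Lambda}^{\Lambda}\{\hat H(x(t))-A(m(x(t)))\}^2dt\le C\delta^2.$$

Put $\psi(t)=m(x(t))/R$. Then $1/2\le\psi'\le2$ and $|\psi(0)|\le C_0+2d$. The range of $\psi$ therefore contains $[-\Lambda/4,\Lambda/4]$.

Write the Taylor polynomial of $\psi$ of degree $\lceil s\rceil-1$ as $\bar\psi(t)=\psi(0)+\psi'(0)t+\nu(t)$. If $s\le2$, then $\nu=0$. Otherwise its coefficients are at most $Ch^2/R\le C/N$. Moreover,

$$|\psi-\bar\psi|\le C\delta/R=CR^{\beta-1}M^{-\beta}\le CM^{-\beta}. \tag{7.10}$$

The polynomial $w(t)=\hat H(x(t))-B_0(R\bar\psi(t))$ has bounded degree, and

$$\int_{-\Lambda}^{\Lambda}\{w(t)-(A-B_0)(R\psi(t))\}^2dt\le C\delta^2. \tag{7.11}$$

Since $\delta\le R^\beta$, it follows that $|w|+|w'|\le CR^\beta$ on any fixed bounded interval.

We next approximate $\psi^{-1}$ on $[-\Lambda/4,\Lambda/4]$ by polynomials. Put $\xi_0=0$ and

$$\xi_{i+1}(z)=\{z-\psi(0)-\nu(\xi_i(z))\}/\psi'(0).$$

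For bounded $i$, these have bounded degree and bounded values. By (7.10),

$$|\xi_{i+1}-\psi^{-1}|\le(C/N)|\xi_i-\psi^{-1}|+CM^{-\beta}.$$

Take $\xi=\xi_i$ with $i=\lceil\beta(d-1)\rceil$. Since $M\le N^{d-1}$, we have $|\xi-\psi^{-1}|\le CM^{-\beta}$.

Define

$$B(y)=B_0(y)+w(\xi(y/R)).$$

Replacing $\xi$ by $\psi^{-1}$ changes this by at most $CR^\beta M^{-\beta}=C\delta$. A change of variables in (7.11) now gives $\|A-B\|_{I_0}\le C\delta$.

The polynomial $B-B_0$ is bounded by $CR^\beta$ on $I_0$, so its $i$th derivative is bounded there by $CR^{\beta-i}$. Hence $\|B\|_{(\beta)}\le C$ and $|B''|\le C/R$ on $I_0$.

It remains to bound $B'$ from below. Given $y\in I_0$, take a subinterval of length $\theta R$ containing $y$, and a rescaled smooth probability density supported in it. Average $A'-B'$ against this density and integrate by parts. The result is at most $C\theta^{-2}\delta/R\le C\theta^{-2}/N$ in absolute value. Since $A'\ge1/(2L^2)$ almost everywhere,

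$$B'(y)\ge1/(2L^2)-C\theta-C\theta^{-2}/N.$$

Choose $\theta$ small and then $N_0$ large. □

*Step 5: the level of the origin.* Let $Q$ be $Q(0)$ or one of the $D_j'$. Integrating along the first coordinate, and using (7.8) and Lemma 5, we obtain $\|A\circ m-B\circ m\|_Q\le C\delta$. Since $B$ has bounded degree, $B'$ is bounded on any fixed dilate of $I_0$. Thus $B\circ m$ is uniformly within $C\delta$ of the polynomial $B\circ\bar m$ on $Q$.

Fit a polynomial to the responses $\hat S(Z_i)$ on $Q(0)$, using the known bound on the degree of $B\circ\bar m$. Let $\hat z$ be its value at $0$. Lemma 3(b) gives $|\hat z-B(0)|\le C\delta$.

Put

$$V=\hat H-\hat z,\qquad V^*=B\circ m-B(0),\qquad \eta_j=\sup_{D_j'}|V-V^*|.$$

Norm equivalence for the polynomial $\hat H-B\circ\bar m$ gives $\eta_j\le C(\|\hat H-A\circ m\|_{D_j}+\delta)$. By (7.9),

$$\sum_j\eta_j^2\le CJ\delta^2. \tag{7.12}$$

At least half of the indices therefore satisfy $\eta_j\le C_4\delta$. Call these indices *good*.

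*Step 6: pooling the strips.* By (7.8) and the choice of $\Lambda'$, the values of $m$ cover $[-R,R]$ on each segment $\{x_j+h(t,x'):|t|\le\Lambda'\}$ with $|x'|\le1$. Hence $\{x\in D_j':|m(x)|\le b\}$ has volume at least $h^db/R$. For good $j$, we have $|V|\le C_5b$ on this set.

For every $j$, let $W_j$ be a measurable subset of $\{x\in D_j':|V(x)|\le C_5b\}$ of volume exactly $h^db/\hat R$. If there is none, let $W_j$ be empty. Put $W=\bigcup_jW_j$. Every good index contributes, so $|W|\asymp h^d$, and the good indices supply at least half of $W$. By (7.12), $\|V-V^*\|_W\le C\delta$.

Define $\Theta(z)=F(B^{-1}(B(0)+z))$ on $B(I_0)-B(0)$. This interval contains $[-cR,cR]$, and hence contains $[-C_5b,C_5b]$ for large $N_0$. Lemma 5 and the chain rule give $\|\Theta\|_{(\beta)}\le C$. On $W$ we have $q=\Theta(V^*)$. If $\bar\Theta$ is the Taylor polynomial of $\Theta$ at $0$, of degree $k-1$, then

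$$\|q-\bar\Theta(V)\|_W\le C\|V-V^*\|_W+Cb^\beta\le C\delta.$$

Fit the responses $Z_i$ on $W$ by functions $\pi(V/b)$, where $\pi$ is a polynomial of degree at most $k-1$. Call the result $\hat\pi$, and put $\hat\theta=\hat\pi(0)$. Lemma 3(b) gives $\|\hat\pi(V/b)-\bar\Theta(V)\|_W\le C\delta$. Since $\bar\Theta(0)=F(0)$, (7.5) will follow from

$$|\pi(0)|\le C\|\pi(V/b)\|_W\qquad(\deg\pi\le k-1). \tag{7.13}$$

For $\beta=1$ the polynomials are constant, and (7.13) is trivial. Let $\beta>1$, so that $\delta/b\to0$, and let $\pi\ne0$. On a good $D_j'$ we have $h\,\partial_1V^*\ge cR$ and $|V-V^*|\le C_4\delta$. The fraction of $W_j$ on which $V/b$ falls in a given interval of length $2\theta$ is therefore at most $C(\theta+\delta/b)$.

For a small constant $\theta$, it follows that $V/b$ is at distance at least $\theta$ from every complex root of $\pi$ on at least half of $W_j$. At those points, factorization gives

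$$|\pi(0)|\le(1+C_5/\theta)^{k}\,|\pi(V/b)|.$$

They make up at least a quarter of $W$, which proves (7.13) and the theorem. □

### 7.2 Proof of Theorem 2

Let $\mathcal H$ be the set of increasing $C^1$ diffeomorphisms equal to the identity outside $[-1,1]$. It is complete under the metric $\|\log S_1'-\log S_2'\|_\infty$. Take $X$ standard normal and $m(x)=x$. Each $P_{m,S}$ with $S\in\mathcal H$ has a positive, jointly continuous conditional density. By Scheffé's lemma, the sets

$$\mathcal H_j=\{S\in\mathcal H:\ P_{m,S}(|\hat m_n|>a_n)\le1/4\ \text{ for all }n\ge j\}$$

are closed.

Suppose that $\mathcal H_j$ contains a ball about some $S$. Put $T_n=T_{n^{-1/3},\epsilon}$. By (7.1) and uniform continuity of $\log S'$, the distance from $S$ to $S\circ T_n$ is at most $C\epsilon+o(1)$. Both maps therefore lie in $\mathcal H_j$ when $\epsilon$ is small and $n$ is large.

For large $n$ we also have $a_n<\epsilon n^{-1/3}/3$. Lemma 2 then gives $1/2\ge1-C\|S'\|_\infty\epsilon$, which is false for small $\epsilon$. Thus each $\mathcal H_j$ is nowhere dense. By Baire's theorem, some $S$ lies in none of them. □

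### 7.3 Proof of Theorem 3

Here take $\delta=n^{-s/(3s+d-1)}$ and $h=\delta^{1/s}$. Let $X$ be uniform on $[-1,1]^d$. With $0<\epsilon\le1/8$, put

$$\omega(x)=\prod_i\chi(x_i/h),\qquad m_\pm(x)=x_1\pm\epsilon\delta\,\omega(x).$$

Set $\lambda_\pm(x)=1$ if $|x_1|\le\delta/2$, and otherwise define $\lambda_\pm$ by

$$\lambda_\pm(x)m_\pm(x)=x_1\pm\epsilon\delta\,\omega(x)\chi(x_1/\delta).$$

This identity then holds for all $x$, and $1/2\le\lambda_\pm\le2$. The laws with $G_\pm(y|x)=\Phi_p(\lambda_\pm(x)(y-m_\pm(x)))$ belong to $\mathcal P(1)$, and $m_\pm(0)=\pm\epsilon\delta$.

The probabilities $G_\pm(0|x)$ are bounded away from zero and one. They differ by at most $C\epsilon\delta$, and only on a set of volume at most $C\delta h^{d-1}$. The divergence between the two laws of $(X_i,1(Y_i\le0))_{i\le n}$ is therefore at most $Cn\epsilon^2\delta^3h^{d-1}=C\epsilon^2$.

The event $\{\hat m\le0\}$ is a test based on these data. For small $\epsilon$, it errs with probability at least $1/3$ under one of the two laws. An error implies $|\hat m-m(0)|\ge\epsilon\delta$. □

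### 7.4 Proof of Theorem 4

The coverage error of a rank smoother is unchanged by transforming the response. On $\mathcal P(\mu)$ it is at most $L|\hat m-m(0)|$. The upper bound therefore follows from Theorem 1(ii).

For the lower bound, take $m$ and $T$ from the lower bound in Theorem 1(ii). The laws $P_{m,\mathrm{id}}$ and $(P_{m,T})^T$ both belong to $\mathcal P^*(\mu)$. By the proof of Lemma 2, their sample laws are within $C\epsilon$ in total variation. At $x=0$, their conditional distributions are normal with variance one and with $p$th quantiles $0$ and $\epsilon\gamma_n$. No predictive limit has coverage error at most $c\epsilon\gamma_n$ under both. This gives the lower bound of order $\gamma_n$. The same argument applied to the pair (7.4) gives the lower bound of order $n^{-s/(2s+d)}$. □
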